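# How Many Random Guesses Is a Run of Population–Based Incremental Learning Worth?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We compare one unlimited run of PBIL with a uniform random guess from $\{0,1\}^\ell$. Suppose that $\mu$ of $\lambda$ trial vectors are selected and that the learning rate satisfies $\alpha^2\le\mu/2$. Put $\gamma=\ln\binom{\lambda}{\mu}/|\ln(1-\alpha^2/\mu)|$. For fixed parameters, the probability of ever drawing a given point is $O(\ell^\gamma2^{-\ell})$ on every objective function, and the Counting–Ones problem attains this order.**

**Typical runs behave differently. For $\mu=1$ and fixed $\lambda$, a run on a linear function is worth only $e^{O(\gamma)}$ guesses, however large $\ell$ is. On certain functions built from parities it is worth $(\ell/\gamma)^{\Theta(\gamma)}$ guesses, for small $\alpha$ and for $\ell$ up to a doubly exponential function of $\gamma$.**

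## I. Introduction

Höhfeld and Rudolph [7] asserted that population–based incremental learning (PBIL) [1] converges almost surely to the optimum of a linear function, for every learning rate and dimension. Their argument shows that the expected probabilities are monotone, but not that they reach the boundary, and the assertion is false [3; 11]. Instead of asking which parameters repair it, we ask what PBIL achieves with given parameters. By what factor can an entire run outperform a blind guess, and on which functions?

Earlier work mainly identifies parameters for which failure is likely or unlikely. Shapiro [13] argued that the learning rate must scale like $\ell^{-1/2}$ on a smooth test function. Rastegar [11] bounded the success probability of a tournament version from below by a product of one–bit estimates. For $\alpha=1$ and $\lambda$ proportional to $\mu$, Witt [14] located the transition on Counting–Ones at $\mu=\Theta(\sqrt\ell\log\ell)$. Doerr and Zheng [2] determined the time scale of genetic drift. To our knowledge, neither the order of the success probability for fixed parameters nor its maximum over all objective functions was known.

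Several of our ideas come from population genetics. Theorem 3 is a rigorous counterpart, for arbitrary weights, of Robertson's selection limit [12]. Theorem 4 exploits the conversion of epistatic into additive variance by drift [4; 10]. Comparison with the neutral process is used in [6] to bound the information gained per generation. Lemma 2 counts ancestors as in coalescent theory [8].

## II. Population–Based Incremental Learning

Let $\mathbb B=\{0,1\}$, and let $\pi_p$ be the product distribution on $\mathbb B^\ell$ with mean $p$. Initially $p_i^{(0)}=1/2$. In iteration $t$ one draws $\lambda$ trial vectors from $\pi_{p^{(t)}}$ and selects $\mu<\lambda$ of them, listed as $y_1,\dots,y_\mu$ in order of drawing. The update is

$$p^{(t+1)}=(1-\alpha)\,p^{(t)}+\frac\alpha\mu\sum_{k=1}^\mu y_k,\qquad 0<\alpha\le1 .$$

*PBIL on $f$* selects the vectors with the least values of $f$, breaking ties by index. The case $\mu=1$ is analyzed in [7], and $\alpha=1$ is the gene pool algorithm (UMDA) with which it is compared there. As in [7], there is no mutation and no margin on the probabilities.

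More generally, a *selection rule* chooses $\mu$ of the $\lambda$ indices using all trial vectors drawn so far and independent auxiliary randomness. The *neutral* rule chooses the first $\mu$, and we write $\mathsf P_0,\mathsf E_0$ for it. The history before iteration $t$ is $\mathcal F_t$, and a prime marks a quantity after one update. Put

$$\delta=\frac\alpha\mu,\quad \kappa=\frac{\alpha^2}\mu,\quad \rho=1-\kappa,\quad \Lambda=\binom\lambda\mu,\quad \beta=\Big(\frac\lambda\mu\Big)^{2\delta},\quad \gamma=\frac{\ln\Lambda}{\ln(1/\rho)} .$$

**We assume $\kappa\le1/2$ throughout.** This excludes only $\mu=1$ with $\alpha>1/\sqrt2$. It follows that $\kappa\le\ln(1/\rho)\le\kappa\ln4$ and $\gamma\ge1$. Note that $\Lambda\rho^\gamma=1$.

Under the neutral rule the components of $p^{(t)}$ are independent martingales with

$$\mathsf E_0[\,p_i'(1-p_i')\mid p\,]=\rho\,p_i(1-p_i).\tag{1}$$

For PBIL on $f$, the selected vectors have the density

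$$L(y)=\sum_{|I|=\mu}\mathsf P\{I\text{ is selected}\mid\text{the trial vectors indexed by }I\text{ are }y\}\tag{2}$$

with respect to $\pi_p^{\otimes\mu}$. It is at most $\Lambda$ and is a nonincreasing function of $f(y_1),\dots,f(y_\mu)$.

Besides standard tail bounds we use Harris' inequality [5]: two nondecreasing (or two nonincreasing) functions of independent bits have nonnegative covariance.

## III. Theoretical Analysis

The case $\alpha=1$, $\mu=2$, $\lambda=3$ suggests the answer. Condition a neutral run on ending at $0$, an event of probability $2^{-\ell}$. Each iteration fixes about half of the undecided bits, so the run lasts about $\log_2\ell$ iterations. While many bits are undecided, the two chosen vectors contain far fewer ones than the third. Selection on Counting–Ones would choose them wherever they stood among the three, which makes each step three times as likely. One therefore expects the success probability $3^{\log_2\ell}2^{-\ell}=\ell^\gamma2^{-\ell}$.

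We first prove that no selection rule does better.

**Lemma 1** *For every selection rule the following holds.*

*(a) Given $\mathcal F_t$, the expectation of a nonnegative function of $p^{(0)},\dots,p^{(t+s)}$ is at most $\Lambda^s$ times its expectation under neutral continuation.*

*(b) Almost surely all trial vectors eventually equal a single point $x^\infty$, and $p^{(t)}\to x^\infty$.*

*(c) Given $\mathcal F_t$, the probability that a $0$ is drawn at least once from iteration $t$ on at every position of a set $I$ is at most $\prod_{i\in I}\big(1-(p_i^{(t)})^{\lambda/\alpha}\big)$.*

Proof: A nonnegative function of the selected vectors is bounded by its sum over all $\Lambda$ possible selections. Each summand has the neutral expectation, and backward induction gives (a).

Since $1-aq\ge(1-q)^a$ for $a,q\in[0,1]$, we have

$$\prod_{s\ge0}\big(1-(1-\alpha)^sq\big)^\lambda\ge(1-q)^{\lambda/\alpha}.\tag{3}$$

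Thus, given $\mathcal F_t$, all future trial vectors equal a corner nearest to $p^{(t)}$ with probability at least $2^{-\ell\lambda/\alpha}$. Lévy's zero–one law gives (b).

For (c), generate a $0$ whenever a fresh uniform random number is below $1-p_i$. Until the first $0$ appears at position $i$, this threshold equals $(1-\alpha)^s(1-p_i^{(t)})$ in iteration $t+s$. The events that some random number falls below these thresholds are independent over $i$, and (3) bounds their probabilities. □

**Lemma 2** *For integers $1\le n\le2\lambda/\alpha$ and $t\ge0$,*
$$\mathsf E_0\big[(p_i^{(t)})^n\big]\ge\tfrac12-52\,\beta\rho^t .$$

Proof: A draw from $p_i'$ is a fresh draw from $p_i$ with probability $1-\alpha$, and a copy of each selected bit with probability $\delta$. Among $n$ such draws, let $K'$ count the fresh draws and the distinct selected vectors that are copied. Then $\mathsf E_0[(p_i')^n\mid p]=\mathsf E[p_i^{K'}]$.

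Iterating the transition $n\mapsto K'$ gives a nonincreasing Markov chain $K_t\ge1$ with $K_0=n$. With $a_t=\mathsf E[K_t]$,

$$\mathsf E_0\big[(p_i^{(t)})^n\big]=\mathsf E[2^{-K_t}]\ge\tfrac12-\tfrac14(a_t-1).$$

The mean of a transition from $a$ is $h(a)=(1-\alpha)a+\mu(1-(1-\delta)^a)$. This function is concave, so $a_{t+1}\le h(a_t)$. We follow $a_t$ through three stages.

First, $h(a)\le(1-\alpha)a+\mu$. Hence $a_t\le3/\delta$ after $\lceil\alpha^{-1}\ln(\lambda/\mu)\rceil$ steps.

Second, let $2\le a\le3/\delta$. Taylor's formula and $(1-s)^{a-2}\ge\max\{0,1-3s/\delta\}$ give

$$a-h(a)=\mu a(a-1)\int_0^\delta(\delta-s)(1-s)^{a-2}\,ds\ge\tfrac4{27}\kappa\, a(a-1)\ge\frac{\kappa a^2}{14}.$$

Thus $1/a_t$ increases by at least $\kappa/14$ per step while $a_t\ge2$. After $\lceil1/\kappa\rceil$ further steps we have reached a time $t_*$ with $a_{t_*}\le14$ and $\rho^{-t_*}\le2\beta\cdot8$.

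Third, $h(1)=1$ and $h(2)=1+\rho$. Concavity gives $h(K)-1\le\rho(K-1)$ for integers $K\ge1$. Consequently $a_t-1\le13\rho^{t-t_*}\le208\beta\rho^t$ for $t\ge t_*$. For $t<t_*$ the asserted lower bound is negative. □

**Theorem 1** *Let $\ell\ge\gamma$. For every selection rule and every $x\in\mathbb B^\ell$,*
$$\mathsf P\{x\text{ is ever drawn}\}\le2^{-\ell}\Big(\frac{1000\,\beta\,\ell}{\gamma}\Big)^\gamma .$$

Proof: By symmetry let $x=0$. Let $T$ be the least integer with $104\beta\ell\rho^T\le\gamma$. Then $T\ge1$ and $\Lambda^T=\rho^{-\gamma T}\le(208\beta\ell/\gamma)^\gamma$.

A neutral trial vector is uniformly distributed. By Lemma 1(a), $x$ is therefore drawn before iteration $T$ with probability at most $\sum_{t<T}\lambda\Lambda^t2^{-\ell}\le2\Lambda^T2^{-\ell}$.

For the remaining iterations apply Lemma 1(c), Lemma 1(a), and Lemma 2 with $n=\lceil\lambda/\alpha\rceil$. They give the bound

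$$\Lambda^T\,\mathsf E_0\prod_{i=1}^\ell\big(1-(p_i^{(T)})^n\big)\le\Lambda^T\big(\tfrac12+52\beta\rho^T\big)^\ell\le e^\gamma\Lambda^T2^{-\ell}.$$

Finally, $2+e^\gamma\le(2+e)^\gamma$ and $208(2+e)<1000$. □

The matching lower bound uses Doob's transform, which conditions the neutral process on reaching the optimum.

**Theorem 2** *Let $f(x)=c_0+\sum_ic_ix_i$ with $c_1,\dots,c_\ell\ne0$ and optimum $x^*$. Put $\omega=\sum_{i\ge1}|c_i|/\max_{i\ge1}|c_i|$. Then PBIL on $f$ satisfies*
$$\mathsf P\{x^\infty=x^*\}\ge2^{-\ell}\Big(\frac{\delta^2\omega}{160\ln\lambda}\Big)^\gamma .$$

Proof: We may assume $c_0=0$ and $0<c_i\le\max_jc_j=1$. Put

$$Z=\prod_i(1-p_i),\qquad N=\sum_ic_ip_i,\qquad A=40\,\delta^{-2}\ln\lambda .$$

Both $Z'$ and $L$ are nonincreasing in the selected bits. By Harris' inequality, $Z_t$ is a submartingale. Its limit is the indicator of $\{x^\infty=0\}$. We claim that

$$\mathsf E[\,Z'(N'+A)^\gamma\mid p\,]\ge Z\,(N+A)^\gamma\qquad\text{if }u:=N/A\ge1.\tag{4}$$

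Assume $Z>0$, since otherwise (4) is trivial. The ratio

$$\frac{Z'}Z=\prod_i\Big(1-\alpha+\delta\sum_k\frac{1-y_{ki}}{1-p_i}\Big)$$

is the density, with respect to $\pi_p^{\otimes\mu}$, of the following distribution $\hat{\mathsf P}$. Draw $y_1,\dots,y_\mu$ from $\pi_p$. Then, independently at each position and with probability $\alpha$, overwrite the bit of one uniformly chosen $y_k$ by $0$.

Under $\hat{\mathsf P}$ different positions are independent, and bits at the same position have nonpositive covariance. Hence

$$\hat{\mathsf E}f(y_k)=(1-\delta)N,\qquad\hat{\mathsf E}N'=\rho N,\qquad\widehat{\operatorname{Var}}\,N'\le\delta^2\mu N=\kappa N .$$

Add $\lambda-\mu$ independent vectors $z_j$ from $\pi_p$. Let $G$ be the event that $f(y_k)<(1-\delta/2)N<f(z_j)$ for all $k,j$. Bernstein's inequality yields

$$\varepsilon:=1-\hat{\mathsf P}(G)\le\lambda e^{-\delta^2N/10}=\lambda^{1-4u}\le\frac1{8u}.$$

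On $G$ the $y_k$ would be selected in any arrangement of the $\lambda$ vectors. By (2) and Jensen's inequality, the left side of (4) is at least

$$Z\Lambda(1-\varepsilon)\,\hat{\mathsf E}[N'+A\mid G]^\gamma .$$

Since $\kappa A=40\mu\ln\lambda>27$, the Cauchy–Schwarz inequality gives

$$\hat{\mathsf E}[N'\mid G]\ge\rho N-\frac{\sqrt{\kappa N\varepsilon}}{1-\varepsilon}\ge\rho N-\frac87\sqrt{\frac{\kappa A}8}\ge\rho N-\frac{\kappa A}2 .$$

Using $1+\kappa/\rho=1/\rho$ and Bernoulli's inequality, we obtain

$$\hat{\mathsf E}[N'+A\mid G]\ge\rho(N+A)\Big(1+\frac{\kappa/\rho}{2u+2}\Big)\ge\rho^{\,1-1/(4u)}(N+A).$$

Now (4) follows from $\Lambda\rho^\gamma=1$ and $(1-\varepsilon)\Lambda^{1/(4u)}\ge e^{-1/(7u)}2^{1/(4u)}\ge1$.

Let $\tau$ be the first time with $N_\tau\le A$. If $\tau=\infty$, then $x^\infty\neq0$ and $Z_t\to0$. Optional stopping, first for (4) and then for $Z_t$, gives

$$2^{-\ell}(\omega/2+A)^\gamma\le(2A)^\gamma\,\mathsf E[Z_\tau;\tau<\infty]\le(2A)^\gamma\,\mathsf P\{x^\infty=0\}.\qquad□$$

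**Corollary 1** *Let $P_\ell$ be the probability that PBIL converges to the optimum of Counting–Ones, $f(x)=\sum_ix_i$. Let $Q_\ell$ be the largest probability of ever drawing the optimum, over all functions on $\mathbb B^\ell$ with a unique optimum.*

*(a) For fixed $\alpha,\mu,\lambda$, both $P_\ell$ and $Q_\ell$ are $\Theta(\ell^\gamma2^{-\ell})$.*

*(b) For $\mu=1$ and all $\ell\ge\gamma$,*
$$\Big(\frac{\ell}{222\,\gamma}\Big)^\gamma\le2^\ell P_\ell\le2^\ell Q_\ell\le\Big(\frac{1000\,\lambda^{2\alpha}\ell}{\gamma}\Big)^\gamma .$$

*(c) Fix $\varepsilon>0$ and let the parameters depend on $\ell$, with $\beta$ bounded. If $\ell/\gamma$ exceeds a suitable constant, then on every function with at most $2^{(1-\varepsilon)\ell}$ optima an optimum is drawn with probability at most $2^{-\varepsilon\ell/2}$.*

Proof: For (a) and (b) use Theorems 1 and 2 with $\omega=\ell$, noting that $\alpha^{-2}\ln\lambda\le\gamma\ln4$ if $\mu=1$. For (c) sum Theorem 1 over the optima. □

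Thus Counting–Ones is, up to a constant factor, the easiest function with a unique optimum. For fixed $\mu$ and $\lambda$, part (c) shows that Shapiro's scaling $\alpha=O(\ell^{-1/2})$ is necessary on every function with a unique optimum.

For large $\ell$, Corollary 1 concerns rare runs. We now turn to typical ones and measure their outcome by the rank

$$R(x)=2^{-\ell}\,\#\{y:f(y)\le f(x)\}.$$

Random search needs $1/R(x)$ guesses on average to match $x$. Since at most $r2^\ell$ points have rank at most $r$, Theorem 1 gives

$$\mathsf P\{R(x^\infty)\le r\}\le r\,(1000\beta\ell/\gamma)^\gamma\qquad(\ell\ge\gamma).\tag{5}$$

**From now on $\mu=1$ and $\lambda$ is fixed.** Constants may depend on $\lambda$, but not on $\alpha$, $\ell$ or $f$. Put $w=\lceil\alpha^{-2}\rceil=\Theta(\gamma)$, so that $\rho^w\le1/e$. We use the signs $\xi_i=1-2x_i$, which have mean $u_i=1-2p_i$ and variance $v_i=1-u_i^2$ under $\pi_p$.

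**Theorem 3** *For every $\varepsilon>0$ there is a constant $C$ such that, in every dimension and on every linear function,*
$$\mathsf P\{R(x^\infty)\ge e^{-C\gamma}\}\ge1-\varepsilon .$$

Proof: We may assume $f=-\sum_ic_i\xi_i$ with $c_1\ge\dots\ge c_\ell\ge0$. Let $k=2^{m_0}w$ for a constant integer $m_0\ge1$ chosen below. If $\ell\le k$, then $R\ge2^{-k}$. Otherwise put

$$H(x)=\sum_{i>k}c_i\xi_i,\qquad\sigma_1^2=\sum_{i>k}c_i^2,\qquad\sigma^2=kc_k^2+\sigma_1^2 .$$

We first show that, with $C_1$ independent of $m_0$,

$$\mathsf E[H(x^\infty)^+]\le C_1\sigma\sqrt w.\tag{6}$$

For $m\ge m_0$, let class $m$ consist of the positions $2^mw<i\le2^{m+1}w$. Its weights are at most $b_m=\sigma/\sqrt{2^mw}$. We split the movement of each $u_i$ in class $m$ at time $mw$.

Consider the earlier movements. In an iteration $t$ with $jw\le t<(j+1)w$ they involve the classes $m>j$. Let $V=\sum c_i^2v_i$, summed over these classes. In terms of the selected signs,

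$$V'=\rho V-2\alpha(1-\alpha)\sum c_i^2u_i(\xi_i-u_i).$$

Since $L\le\lambda$, the Cauchy–Schwarz inequality gives

$$\mathsf E[V'\mid p]\le\rho V+2\alpha b_j\sqrt{\lambda V}\le(1-\kappa/2)V+2\lambda b_j^2 .$$

This holds in every iteration, so $\mathsf EV_t\le\sigma^2e^{-\kappa t/2}+4\lambda b_j^2/\kappa=O(\sigma^2e^{-j/2})$. The increment of $\sum c_iu_i$ over these classes has expected absolute value at most $\alpha\sqrt{\lambda\,\mathsf EV_t}$. Summation over all $t$ gives $O(\sigma\sqrt w)$.

Consider now the later movement $\xi_i(x^\infty)-u_i^{(mw)}$. It is positive only if $x_i^\infty=0$, and then it equals $2p_i^{(mw)}$. By Lemma 1(c), its positive part has conditional mean at most $2\psi_i$, where $\psi_i=p_i-p_i^{\lceil\lambda/\alpha\rceil+1}$ is evaluated at time $mw$. Summing over class $m$ and using Jensen's inequality, Lemma 1(a), $e^{\psi_i}\le1+2\psi_i$ and Lemma 2, we get

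$$\mathsf E\sum\psi_i\le\ln\mathsf E\,e^{\sum\psi_i}\le mw\ln\lambda+104\beta\,2^mw\,e^{-m}=O(mw).$$

Since $\sum_mb_mmw=O(\sigma\sqrt w)$, this proves (6). With $K=2C_1\sqrt w/\varepsilon$, Markov's inequality gives $H(x^\infty)\le K\sigma$ with probability at least $1-\varepsilon/2$.

The first $k$ components of $p^{(t)}$ evolve under a selection rule on $\mathbb B^k$, the other positions supplying auxiliary randomness. By Theorem 1 and Hoeffding's inequality, $x^\infty$ has fewer than $k/4$ ones there with probability at most $e^{-k/8}(1000\beta k/\gamma)^\gamma$. Choose $m_0$ so that this is at most $\varepsilon/2$ and $k\ge\max\{\gamma,32K^2\}$.

Suppose that neither exception occurs. Then $x^\infty$ is matched by every $y$ that starts with $k$ zeros and satisfies $H(y)\ge K\sigma-kc_k/2$.

If $\sigma_1^2\le kc_k^2$, this threshold is nonpositive, so $R(x^\infty)\ge2^{-k-1}$.

Otherwise we use a splitting argument from [9]. Partition the positions $i>k$ greedily into $k/2$ sets, each with $\sum c_i^2\ge\sigma_1^2/k$. For uniform $y$, symmetry and the Paley–Zygmund inequality show that each set contributes at least $\sigma_1/(2\sqrt k)$ to $H(y)$ with probability at least $3/32$. If all sets do so, then $H(y)\ge\sigma\sqrt{k/32}\ge K\sigma$. Hence $R(x^\infty)\ge2^{-k}(3/32)^{k/2}$. In both cases $k=O(\gamma)$ completes the proof. □

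A linear function offers its variance to selection at the start, and drift removes it on the time scale $w$. The parity of $n$ bits responds to selection only after about $w\ln n$ iterations, when few of its bits remain undecided. Parities of different lengths can therefore be learned one after another.

**Theorem 4** *There is a constant $c>0$ such that, whenever $\alpha\le c$ and $\gamma/c\le\ell\le\exp(e^{c\gamma})$, some $f:\mathbb B^\ell\to\mathbb R$ satisfies*
$$\mathsf P\{R(x^\infty)\le(\gamma/\ell)^{c\gamma}\}\ge1-e^{-c\gamma}.$$

By (5), the exponent is optimal up to a constant factor.

Proof: Let $\alpha$ be small enough that $\rho^{-w}\le3$. Put $a_0=e^{-12}/2$, $a_1=4^{-\lambda}a_0/60$ and $a_2=a_1/12$. For constant integers $D\ge4$ and $G\ge1$ chosen in Step 3, set

$$g=Gw,\qquad\theta=a_2\sqrt{gw},\qquad t_j=jDw,\qquad n_j=\lceil\rho^{-t_j}\rceil .$$

*Group $j$* consists of $g$ blocks of $n_j$ positions each. Form disjoint groups $1,\dots,J$ with $J$ maximal, and ignore the remaining positions. Then $J=\Theta(\ln(\ell/\gamma))$.

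Block $B$ has the *label* $\chi_B=\prod_{i\in B}\xi_i$, and $S_j$ is the sum of the labels in group $j$. Let $\nu(x)\in\{0,\dots,J\}$ be maximal with $S_1,\dots,S_\nu\ge\theta$. Call group $j$ *visible* in $x$ if $j\le\nu(x)+1$, and define

$$f(x)=-(\ell+1)\,\nu(x)-\#\{\text{blocks with label }+1\text{ in visible groups}\}.$$

This function is nonincreasing in all labels and strictly decreasing in the visible ones. If $\nu(x)=J$, Hoeffding's inequality gives $R(x)\le\exp(-a_2^2wJ/2)$. It therefore suffices to show that $\nu(x^\infty)=J$ with the stated probability.

Put $m_B=\prod_{i\in B}u_i$ and $I_j=\{t_j-w,\dots,t_j\}$. With $B$ ranging over group $j$, define

$$M_j=\sum_Bm_B,\qquad V_j=\sum_B\sum_{i\in B}v_i,\qquad W_j=\sum_B\sum_{i\in B}v_i\prod_{k\in B\setminus\{i\}}u_k^2 .$$

Each block contributes a number in $[0,1]$ to $W_j$. Write $V_{<j}=V_1+\dots+V_{j-1}$.

*Step 1: Progress persists.* Let $y$ be the selected vector and $z$ a trial vector of the next iteration. Under the neutral rule the pairs $(\chi_B(y),\chi_B(z))$ are independent over $B$. Their covariances are

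$$C_B=\prod_{i\in B}(u_i^2+\alpha v_i)-\prod_{i\in B}u_i^2\ge0 .$$

If $\varphi$ is a nonincreasing function of the labels, the conditional mean of $\varphi(z)$ given the labels of $y$ is therefore nonincreasing too. The density $L$ is nondecreasing in these labels. By Harris' inequality, the mean of $\varphi$ under $\pi_{p^{(t)}}$ is a supermartingale for PBIL on $f$.

*Step 2: Drift.* Call $p$ *ready for $j$* if

$$\pi_p\{\nu\in\{j-1,j\}\}\ge7/8,\qquad V_{<j}\le g,\qquad W_j\ge a_0g .$$

Assume this. For each of the two values of $\nu$, the value of $f$ is determined by the sum of the labels in the corresponding visible groups. Both sums have variance at most $3g$ under $\pi_p$, because $\operatorname{Var}\chi_B\le\min\{1,\sum_{i\in B}v_i\}$. Apply Chebyshev's inequality with deviation $7\sqrt g$. With probability at least $3/4$, group $j$ is visible and $f$ lies in a fixed set of at most $30\sqrt g$ values.

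Write $a(x)=\pi_p\{f\ge f(x)\}$ and $d(x)=\pi_p\{f=f(x)\}$. Discarding two events of probability at most $1/4$ each, we find that with probability at least $1/4$,

$$\text{group }j\text{ is visible},\qquad a(x)\ge1/4,\qquad d(x)\ge1/(120\sqrt g).\tag{7}$$

For $\mu=1$, formula (2) reads $L=\sum_{k=0}^{\lambda-1}(a-d)^ka^{\lambda-1-k}$, as in [7, Theorem 1]. Hence

$$\lambda(a-d)^{\lambda-1}+da^{\lambda-2}\le L(x)\le\lambda a^{\lambda-1}-da^{\lambda-2}.$$

A strictly better point has density at least $\lambda a^{\lambda-1}$, and a strictly worse one has density at most $\lambda(a-d)^{\lambda-1}$. Reversing a visible label thus changes $L$ by at least $da^{\lambda-2}$.

For $B$ in group $j$, let $\Delta_B=\mathsf E_0[L\mid\chi_B=1]-\mathsf E_0[L\mid\chi_B=-1]$. This is the mean absolute change of $L$ when $\chi_B$ is reversed, so (7) gives $\Delta_B\ge4^{-\lambda}/(30\sqrt g)$. The conditional mean of $L$ given the bits of $B$ is $1+\frac12\Delta_B(\chi_B-m_B)$. Since $\sum_BC_B\ge\alpha W_j$, the increment $X=M_j'-M_j$ satisfies

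$$\mathsf E[X\mid p]=\tfrac12\sum_B\Delta_BC_B\ge a_1\alpha\sqrt g .$$

Under the neutral rule, $X$ is a sum of $g$ independent centered variables, each bounded by $2$ and of variance at most $\alpha^2$. For $\eta=a_1/(4\lambda\alpha\sqrt g)\le1/2$ this gives $\mathsf E_0e^{-\eta X}\le e^{\eta^2\alpha^2g}\le1+2\eta^2\alpha^2g$. Applying $L\le\lambda$ to the nonnegative variable $e^{-\eta X}-1+\eta X$ yields

$$\mathsf E[e^{-\eta X}\mid p]\le1-\eta a_1\alpha\sqrt g+2\lambda\eta^2\alpha^2g\le e^{-a_1^2/(8\lambda)}.\tag{8}$$

*Step 3: Timing.* Let $\mathcal A_j$ be the event that at least one of the following happens:

- $M_j\ge\theta/2$ at some time $t\le t_{j-1}$;
- $W_j<a_0g$ at some time in $I_j$;
- $V_j>4g$ at time $t_j$.

Under the neutral rule, (1) gives $\mathsf E_0v_i^{(t)}=\rho^t$. For $t\le t_{j-1}$, each $m_B$ in group $j$ is centered with variance $(1-\rho^t)^{n_j}\le\exp(-e^D)$. For $t\in I_j$ we have $1\le n_j\rho^t\le6$ and $\rho^t\le1/2$, so

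$$\mathsf E_0W_j=g\,n_j\rho^t(1-\rho^t)^{n_j-1}\ge2a_0g .$$

At time $t_j$ we have $\mathsf E_0V_j\le2g$. By the Bernstein and Chernoff inequalities, the three events have, at any single time, neutral probabilities at most

$$\exp\Big(-\frac{a_2^2\,w/8}{\exp(-e^D)+a_2/(6\sqrt G)}\Big),\qquad e^{-a_0g/4},\qquad e^{-2g/3}.$$

Choose first $D$ and then $G$ so large that all three are at most $e^{-w}\lambda^{-2Dw}$.

Let $\mathcal A_j^*$ be the event that $\mathcal A_j$ occurs and group $j$ is invisible in every trial vector before iteration $t_{j-2}$. For $j\le2$ put $\mathcal A_j^*=\mathcal A_j$. Consider the modified rule that, before iteration $t_{j-2}$, evaluates $f$ with the bits of group $j$ replaced by zeros. On $\mathcal A_j^*$ it produces the same run as PBIL on $f$. Under it, group $j$ evolves neutrally until $t_{j-2}$. Since $\mathcal A_j$ depends only on group $j$ up to time $t_j$, Lemma 1(a) gives

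$$\mathsf P(\mathcal A_j^*)\le\lambda^{2Dw}\,\mathsf P_0(\mathcal A_j)\le3(t_J+1)e^{-w}.$$

*Step 4: Induction.* Besides $\mathcal A_j^*$ we exclude five events for each $j$.

1. In an iteration $t\le t_{j-1}$ with $M_j<\theta/2$, some trial vector has $S_j\ge\theta$. Hoeffding's inequality bounds the probability by $\lambda(t_J+1)e^{-a_2^2w/8}$.

2. $V_{<j}\le5g$ at time $t_{j-1}$, but $V_{<j}>g$ at some time in $I_j$. Under neutral continuation the mean at such a time is at most $g/2$. Chernoff's bound and Lemma 1(a) give probability at most $(w+1)\lambda^{Dw}e^{-g/6}\le(w+1)e^{-w}$.

3. $M_j\le-\theta$ at time $t_j-w$. Apply Step 1 to $\varphi=e^{-\theta S_j/g}$. Jensen's and Markov's inequalities give probability at most $e^{-a_2^2w/2}$.

4. All states in $I_j$ are ready for $j$, but $M_j$ increases by at most $3\theta$ over $I_j$. By (8), the probability is at most $e^{3\eta\theta-a_1^2w/(8\lambda)}\le e^{-a_1^2w/(16\lambda)}$.

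5. $M_j\ge2\theta$ at time $t_j$, but $\pi_{p^{(t)}}\{S_j<\theta\}>1/(16J)$ for some $t\ge t_j$. Step 1, Hoeffding's inequality and the maximal inequality for nonnegative supermartingales give probability at most $16Je^{-a_2^2w/2}$.

The total excluded probability is $O(J^2w)\,e^{-\Omega(w)}$. Since $J\le\ln\ell\le e^{c\gamma}$, it is at most $e^{-c\gamma}$ for small $c$. Suppose that no excluded event occurs.

Then no $\mathcal A_j$ occurs. This is clear for $j\le2$. If $\mathcal A_{j-1}$ does not occur, item 1 shows that group $j$ is invisible before $t_{j-2}$, so $\mathcal A_j$ would imply $\mathcal A_j^*$.

Next, item 2 and the bound $V_j\le4g$ at time $t_j$ show inductively that $V_{<j}\le g$ throughout $I_j$.

Finally, assume that $M_i\ge2\theta$ at time $t_i$ for all $i<j$, and let $t\in I_j$. Item 5 gives $\pi_{p^{(t)}}\{\nu<j-1\}\le1/16$. If $j<J$, then $M_{j+1}<\theta/2$, so $\pi_{p^{(t)}}\{\nu>j\}\le e^{-a_2^2w/8}\le1/16$. All states in $I_j$ are therefore ready for $j$. Items 3 and 4 give $M_j\ge2\theta$ at time $t_j$.

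By induction this holds for every $j$. Letting $t\to\infty$ in item 5 gives $S_j(x^\infty)\ge\theta$ for all $j$, that is, $\nu(x^\infty)=J$. □

## IV. Conclusions

With fixed parameters, a run of PBIL raises the chance of finding a given point by a factor of order at most $\ell^\gamma$, and Counting–Ones attains this order. The exponent also quantifies the comparison proposed in [7]. The gene pool algorithm has $\gamma\le\mu\ln\binom\lambda\mu$, whereas PBIL with $\mu=1$ has $\gamma\sim\alpha^{-2}\ln\lambda$ as $\alpha\to0$.

For $\mu=1$ and fixed $\lambda$, a typical run gains $O(\gamma)$ bits of rank on a linear function, but $\Theta(\gamma\log(\ell/\gamma))$ bits on suitable nonlinear ones. The construction is proved for $\ell\le\exp(e^{c\gamma})$. Whether this restriction can be removed remains open.
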